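\documentclass[preprint,11pt]{elsarticle}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumitem}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\GRL}{\mathrm{GRL}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\begin{frontmatter}

\title{The Price of Root-Locus Planning: Sharp Length Bounds for Coordinated Harmonic Paths in the Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider $N$ interchangeable point robots in a planar workspace bounded by finitely many Jordan curves. The robots follow the Generalized Root Locus (GRL) of the exact obstacle-compatible harmonic potential, and we ask how their total path length compares with the optimum. We show that its mean over an explicit set of phases is at most $C\Lambda(N)$ times the optimum. Here $\Lambda(N)\le CN$ is defined by the Green function of the workspace, and $C$ depends only on the conformal type. In every simply connected workspace the worst-case ratio, with the best phase, equals $\Lambda(N)$ up to absolute factors. This gives an $N$-robot form of the Gehring--Hayman theorem, with the sharp factor $N$. In a fixed polygonal workspace, obstacles allowed, whose largest interior angle is $\beta>\pi$, the worst-case ratio has exact order $N^{\beta/\pi-1}$. In a fixed workspace with $C^2$ boundary it is $(1+o(1))\ln N$. The dependence on the conformal type cannot be removed: two obstacles can make every branch arbitrarily long, even for one robot.
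\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:introduction}

Paths computed offline for a team of robots should be safe, and they should not be much longer than necessary. For planners based on harmonic potentials much is known about the first requirement. This paper is about the second. We study how the ratio between the total length of harmonic paths and the optimal total length grows with the number of robots, and which features of the workspace govern it.

Harmonic potentials \cite{Connolly} were introduced to remove the local minima of artificial potential fields \cite{Khatib}. Frascarelli, Pallottino and Landi \cite{FPL} recently turned them into a coordinated planner. One level set of the stream function, called the Generalized Root Locus (GRL), consists of $N$ disjoint paths and assigns the robots to the goals. In their experiments, with five and ten robots, the paths are typically $11$--$15\%$ longer than straight segments; they prove no bound on the length. Such bounds are known for planners that compute shortest paths and an assignment explicitly \cite{Solovey,Farhana}. For paths induced by a field there are results on random points of the sphere \cite{HPZ} and on electric flows in expander graphs \cite{KM}.

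For worst-case planar geometry, the closest earlier result is the theorem of Gehring and Hayman \cite{GH}, extended to more general domains and metrics in \cite{HR,BKR}. In a simply connected domain, the hyperbolic geodesic between two points is shortest up to an absolute factor, and this geodesic is a GRL branch for one robot. The theorem cannot be applied robot by robot, because the fields add up and each robot displaces the paths of all the others. We measure this effect by the \emph{price} $Q_N(P)$: the worst ratio, over all starts and goals in the workspace $P$, between the length of the best root locus and the optimal length. For point robots and the exact obstacle-compatible potential we prove:
\begin{itemize}[leftmargin=*,itemsep=2pt,topsep=3pt]
\item \emph{A length guarantee} (Theorem~\ref{thm:main}). If $P$ is bounded by finitely many Jordan curves, however rough, then $Q_N(P)\le C\Lambda(N)\le C'N$. The function $\Lambda$ is given by the Green function of $P$, and the constants depend only on the conformal type of $P$. A random phase, drawn without knowing the optimum, meets the bound in expectation.
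\item \emph{The price of every simply connected workspace} (Theorem~\ref{thm:simply}, Corollary~\ref{cor:GH}). Without obstacles, $Q_N(P)$ and $\Lambda(N)$ agree up to absolute factors. The price has order $1+\ln N$ in every convex workspace, and its supremum over simply connected workspaces has order $N$.
\item \emph{The role of corners} (Theorem~\ref{thm:corners}). In a fixed piecewise $C^2$ workspace without cusps, with any number of obstacles, the price has order $N^{\beta/\pi-1}$ if the largest interior angle $\beta$ exceeds $\pi$, and order $1+\ln N$ otherwise. For $C^2$ boundaries it is $(1+o(1))\ln N$.
\item \emph{The role of narrow gaps} (Theorem~\ref{thm:gaps}). No bound in terms of $N$ alone holds for polygonal workspaces with two obstacles, or with one obstacle if $N\ge2$.
\end{itemize}

Two ideas are borrowed. Averaging the length of level sets by the coarea formula comes from the theory of minimal connections \cite{ABL}, and Lemma~\ref{lem:crossing} is a standard step in proofs of the Gehring--Hayman theorem \cite{HR,BKR}.

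\section{Problem formulation and GRL potential}\label{sec:problem}

\subsection{Workspace and canonical domain}

A \emph{workspace} is a bounded domain $P\subset\mathbb C$ whose boundary consists of $h+1$ disjoint Jordan curves; $h$ is the number of obstacles. By Koebe's theorem there is a conformal map $\varphi:D\to P$, where $D$ is the unit disk minus $h$ disjoint closed disks. It extends to a homeomorphism of the closures. The boundary circles of $D$ are $C_k=\{|z-c_k|=r_k\}$, $0\le k\le h$, and the unit circle $C_0$ corresponds to the outer boundary. The imaginary unit is $j$. Put
\[
\omega:=|\varphi'|,\qquad \delta(z):=\dist(z,\partial D),\qquad \delta_P(x):=\dist(x,\partial P).
\]

We write $X\lesssim Y$ if $X\le CY$, and $X\asymp Y$ if $X\lesssim Y\lesssim X$. Unless stated otherwise, \emph{all constants depend only on $D$}, and not on $\varphi$, $N$ or the positions of the robots. For $h=0$ they are absolute. The Koebe one-quarter and distortion theorems \cite{Pommerenke} give
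\begin{equation}\label{eq:koebe}
\tfrac14\,\omega(z)\delta(z)\le\delta_P(\varphi(z))\le4\,\omega(z)\delta(z),\qquad
\omega(z')\asymp\omega(z)\quad\text{for }|z'-z|\le\delta(z)/2 .
\end{equation}

\subsection{Complex potential and Generalized Root Locus}

A \emph{configuration} consists of $2N$ distinct points of $D$: the starts $p_1,\dots,p_N$ and the goals $\zeta_1,\dots,\zeta_N$. Let $R$ be meromorphic near $\overline D$, with simple poles at the starts, simple zeros at the goals, no other zero or pole in $\overline D$, and constant argument on each $C_k$. The last condition is the Neumann condition of \cite{FPL}. It determines $R$ up to a constant factor, and existence is shown in Lemma~\ref{lem:pair}. As in \cite{FPL}, set $\Omega=-\log R=\Phi+j\Psi$ and, for a phase $\theta\in\mathbb R/2\pi\mathbb Z$,
\[
\GRL(\theta):=\{z\in D:\ 1+ke^{j\theta}R(z)=0\text{ for some }k>0\}=\{z\in D:\ \Psi(z)\equiv\theta+\pi\}.
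\]
The values of $\Psi-\pi$ on $\partial D$ form the set $\Theta_\partial$ of at most $h+1$ \emph{boundary phases}. Its values at the zeros of $R'$ in $D$ are the finitely many \emph{critical phases}. All other phases are \emph{admissible}. We use the following result \cite[Theorem~1]{FPL}: for an admissible phase, $\GRL(\theta)$ is the disjoint union of $N$ smooth arcs, the \emph{branches}, which have closures in $D$ and join the starts to distinct goals.

\subsection{The price of the root locus}

Let $d(p,\zeta)$ be the infimum of the lengths of the curves in $P$ from $\varphi(p)$ to $\varphi(\zeta)$. The length of the plan and the optimal length, both measured in the workspace, are
\[
L(\theta):=\int_{\GRL(\theta)}\omega\,|dz|,\qquad L^\ast:=\min_\sigma\sum_{i=1}^Nd(p_i,\zeta_{\sigma(i)}),
\]
where $\sigma$ ranges over the permutations. Requiring disjoint paths does not raise the infimum $L^\ast$: in a generic polygonal plan one can resolve each crossing according to the orientations and discard closed loops.

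\begin{definition}[Price]
$Q_N(P)$ is the supremum, over all configurations of $N$ robots, of $\inf_\theta L(\theta)/L^\ast$, the infimum being taken over the admissible phases.
\end{definition}

Thus $Q_N(P)\ge1$, and a lower bound on $Q_N(P)$ applies to every rule for choosing the phase. Upper bounds come from averaging.

\begin{lemma}\label{lem:coarea}
Let $\Theta$ be a measurable set of phases and $U=\bigcup_{\theta\in\Theta}\GRL(\theta)$. Then $\int_\Theta L(\theta)\,d\theta=\int_U|\Omega'|\,\omega\,dA$.
\end{lemma}
\begin{proof}
This is the coarea formula for $\Psi$, since $|\nabla\Psi|=|\Omega'|$.
\end{proof}

\section{Green function and growth of the workspace}\label{sec:green}

For $y\in P$ let $G_y(x)=-\ln|x-y|+O(1)$ be the Green function of $P$ with pole $y$, extended by zero outside $P$. The \emph{reach} of its level sets and the \emph{growth function} of $P$ are
\begin{equation}\label{eq:Lambda}
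A_y(t):=\max\{|x-y|:\ G_y(x)\ge t\},\qquad
\Lambda(N):=1+\sup_{y\in P}\frac1{\delta_P(y)}\int_{1/N}^1A_y(t)\,dt,
\end{equation}
for $t>0$ and real $N\ge1$. For $z,w\in D$ we write $G(z,w):=G_{\varphi(w)}(\varphi(z))$; this is the Green function of $D$. Four classical facts are needed.
\begin{enumerate}[label=(F\arabic*),leftmargin=*,itemsep=2pt,topsep=3pt]
\item $G(z,w)\asymp\ln\bigl(1+\delta(z)\delta(w)/|z-w|^2\bigr)$, as in every bounded $C^2$ planar domain \cite[Ch.~6]{ChungZhao}.
\item Hardy's inequality $\int_Du^2\delta^{-2}dA\lesssim\int_D|\nabla u|^2dA$ holds for $u\in H^1_0(D)$ \cite{OpicKufner}. By \eqref{eq:koebe} and conformal invariance, it also holds in $P$ with $\delta_P$ in place of $\delta$.
\item Let $u\ge0$ be subharmonic in $\mathbb C$, and let $E$ be the set of $r\in[r',r'']$ for which $u$ vanishes somewhere on $|\xi|=r$. Then $\max_{|\xi|=r''}u\ge c\exp\bigl(\frac12\int_Edr/r\bigr)\max_{|\xi|=r'}u$, with $c>0$ absolute \cite{Beurling}.
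\item Suppose that the distance between two continua in $\mathbb C$ is at most $K$ times the smaller diameter. Then a continuous Sobolev function equal to $0$ on one and $1$ on the other has Dirichlet integral at least $c(K)>0$ \cite{Vaisala}.
\end{enumerate}

\begin{lemma}[Growth]\label{lem:growth}
Let $y\in P$, $0<t\le1$ and $K,N\ge1$. Then:
\begin{enumerate}[leftmargin=*,itemsep=2pt,topsep=3pt]
\item $A_y(1)\asymp\delta_P(y)$ and $A_y(t/K)\lesssim K^2A_y(t)$.
\item $1+\ln N\le\Lambda(N)\lesssim N$ and $\Lambda(KN)\lesssim K\Lambda(N)$. If $P$ is convex, $\Lambda(N)\le1+2\ln N$.
\item $\displaystyle\int_{\{G_y\ge t\}}G_y\,\delta_P^{-1}\,dA\lesssim\delta_P(y)\,\Lambda(1/t)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\delta_0=\delta_P(y)$ and $m(\varrho)=\max_{|x-y|=\varrho}G_y(x)$. By the maximum principle $m$ is nonincreasing, and $m(\varrho)\ge t$ if and only if $\varrho\le A_y(t)$. By \eqref{eq:koebe} and (F1), $m(\delta_0/8)\lesssim1$. Comparison with the inscribed disk gives $A_y(1)\ge\delta_0/e$.

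The complement of $P$ has $h+1$ components. Hence the circle $|x-y|=\varrho\ge\delta_0$ meets it unless $\varrho$ lies in one of at most $h$ intervals $(\varrho',\varrho'')$. Each interval gives a round annulus in $P$ that separates an obstacle from the outer boundary. So $\ln(\varrho''/\varrho')$ is at most $2\pi$ times the extremal distance between two boundary components, which depends only on $D$. Applying (F3) to $\xi\mapsto G_y(y+1/\xi)$ we obtain
\[
m(\varrho_2)\lesssim(\varrho_1/\varrho_2)^{1/2}\,m(\varrho_1),\qquad\delta_0\le\varrho_1\le\varrho_2 .
\]
The choice $\varrho_1=\delta_0$ gives $A_y(1)\lesssim\delta_0$. The choice $\varrho_1=\max\{A_y(t),\delta_0\}\le eA_y(t)$, for which $m(\varrho_1)\le t$, gives the rest of item~1.

In particular $A_y(t)\lesssim\delta_0t^{-2}$, so $\Lambda(N)\lesssim N$. The bound on $\Lambda(KN)$ follows by splitting the integral at $1/K$ and rescaling $t$ in the lower part. In a half-plane the reach is $2\delta_0/(e^t-1)$, which lies between $\delta_0/t$ and $2\delta_0/t$. A convex $P$ is contained in the supporting half-plane at the boundary point nearest to $y$, so $\Lambda(N)\le1+2\ln N$. For general $P$, take a disk in $P$ that touches $\partial P$, and let $y$ tend to the contact point along the radius. Then $G_y$ dominates the Green function of this disk, which after rescaling tends to that of a half-plane. Hence $\Lambda(N)\ge1+\ln N$.

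For item~3, the disk $|x-y|\le\delta_0/2$ contributes $O(\delta_0)$, because $G_y\le\ln(\delta_0/|x-y|)+C$ there. Cover the rest by the annuli $S_\varrho=\{\varrho<|x-y|\le2\varrho\}$ with $\varrho=2^{n-1}\delta_0\le A_y(t)$, $n\ge0$. Let $\eta$ equal $1$ on $S_\varrho$, be supported in $\varrho/2\le|x-y|\le4\varrho$, and satisfy $|\nabla\eta|\lesssim1/\varrho$. Since $G_y$ is harmonic away from $y$ and vanishes on $\partial P$,
\[
\int_P|\nabla(\eta G_y)|^2\,dA=\int_PG_y^2|\nabla\eta|^2\,dA\lesssim m(\varrho/2)^2 .
\]
By Cauchy--Schwarz and (F2), $S_\varrho\cap P$ contributes at most $C\varrho\,m(\varrho/2)\le4C\int_{\varrho/4}^{\varrho/2}m$. As $m\lesssim1$ on $[\delta_0/8,\infty)$, the sum over the annuli is at most a constant times
\[
\int_0^{A_y(t)}\min\{m,1\}\,d\varrho=tA_y(t)+\int_t^1A_y\le2\int_{t/2}^1A_y\lesssim\delta_0\,\Lambda(1/t).\qedhere
\]
\end{proof}

The next lemma bounds the length of an arbitrary competing path from below.

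\begin{lemma}[Crossing]\label{lem:crossing}
Let $w\in D$, and let $\Gamma\subset D$ be a curve with $\operatorname{diam}\Gamma\ge\delta(w)/K$ and $\dist(w,\Gamma)\le K\delta(w)$. Then $\varphi(\Gamma)$ has length at least $c(D,K)\,\delta_P(\varphi(w))$.
\end{lemma}
\begin{proof}
Let $\ell$ be this length, $\lambda=\delta_P(\varphi(w))$ and $x_0\in\varphi(\Gamma)$. We may assume $\ell<\lambda/128$. The image of the disk $|z-w|<\delta(w)/2$ contains the disk of radius $\lambda/32$ about $\varphi(w)$. The latter contains a segment of length $\lambda/128$ at distance at least $\lambda/128$ from $x_0$. By \eqref{eq:koebe}, the preimage $\Gamma'$ of this segment has diameter $\gtrsim\delta(w)$.

Let $u$ equal $1$ for $|x-x_0|\le\ell$ and $0$ for $|x-x_0|\ge\lambda/128$, and be affine in $\ln|x-x_0|$ in between. Then $u\circ\varphi$ equals $1$ on $\Gamma$ and $0$ on $\Gamma'$, and its Dirichlet integral on $D$ is at most $2\pi/\ln(\lambda/(128\ell))$. Subtract its mean, reflect in the circles, cut off, and add the mean back. By the Poincar\'e inequality in $D$, this extends it to $\mathbb C$ with a Dirichlet integral larger by a bounded factor. Now (F4) gives $\ln(\lambda/(128\ell))\le C(D,K)$.
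\end{proof}

\section{One start and one goal}\label{sec:pair}

Fix distinct $p,\zeta\in D$ and put
\[
a:=|p-\zeta|,\qquad d:=d(p,\zeta),\qquad g(z):=\frac{a}{|z-p|\,|z-\zeta|},\qquad s(z):=\min\{\delta(z),|z-p|,|z-\zeta|\}.
\]
Let $z^\ast$ be a point of $\partial D$ nearest to $z$, and let $\|\cdot\|$ denote the distance to $2\pi\mathbb Z$. With $\rho_k$ the reflection in $C_k$, the pair and its first images give the factors
\[
M(z)=\frac{z-\zeta}{z-p},\qquad M_0(z)=\frac{1-\overline\zeta z}{1-\overline pz},\qquad M_k(z)=\frac{z-\rho_k(\zeta)}{z-\rho_k(p)}\quad(1\le k\le h).
\]

\begin{lemma}[Potential of a pair]\label{lem:pair}
For $N=1$ one may take $R=MM_0\cdots M_he^H$, with $H$ holomorphic and $|H|+|H'|\lesssim a$ on $\overline D$. With this normalization,
\begin{equation}\label{eq:pair}
|\Omega'|\lesssim g,\qquad\|\Psi(z)\|\lesssim\frac{a}{\max\{|z-p|,|z-\zeta|\}},\qquad\|\Psi(z)-\Psi(z^\ast)\|\lesssim s(z)g(z).
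\end{equation}
For $N$ robots, $R$ is the product of the functions of $N$ pairs, for any pairing of starts and goals.
\end{lemma}
\begin{proof}
$M_k$ is a constant multiple of $\overline{M\circ\rho_k}$, so $MM_k$ has constant argument on $C_k$. On that circle $\sum_{l\ne k}\arg M_l$ has a single-valued branch whose first three tangential derivatives are $O(a)$. Requiring $\Im H$ to have the opposite tangential derivative is a Neumann problem for $\Re H$, with data of zero mean on each circle. It is therefore solvable, $H$ is single valued, and Schauder estimates give $|H'|\lesssim a$. We make $H$ vanish at one point. By Schwarz reflection $R$ extends across $\partial D$. A product of such functions clearly has the defining properties of $R$ for $N$ robots.

For $z,w\in\overline D$ one has $|r_k^2-(z-c_k)\overline{(w-c_k)}|\ge r_k|z-w|$. Substitution shows that each $F\in\{M,M_0,\dots,M_h\}$ satisfies
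\[
|F'/F|\le g,\qquad|F-1|\le a/|z-p|,\qquad|1/F-1|\le a/|z-\zeta|.
\]
Since $|\arg(1+v)|\le\pi|v|$ and $D$ has diameter $2$, the first two bounds in \eqref{eq:pair} follow. Evaluating the second at a point of $C_k$ at distance at least $r_k$ from $p$ gives $\|\Psi\|\lesssim a$ on $\partial D$.

If both $|z-p|$ and $|z-\zeta|$ are at least $2\delta(z)$, then $g\le4g(z)$ on the segment $[z,z^\ast]$, and the third bound follows by integration. Otherwise $s(z)g(z)\ge a/(2\max\{|z-p|,|z-\zeta|\})$, and it follows from the bounds on $\|\Psi(z)\|$ and $\|\Psi(z^\ast)\|$.
\end{proof}

We call the pair \emph{short} if $a<\delta(p)/8$; its \emph{core} is then the disk $|z-p|<\delta(p)/2$. By \eqref{eq:koebe}, a short pair has $d\asymp a\,\omega(p)$, and $\omega\asymp\omega(p)$ on the core. Other pairs are \emph{long} and have empty core. For $0<t\le1$ and $T\ge2$ let
\[
E(t,T):=\{z\in D:\ \delta(z)g(z)\ge t\}\setminus\{z\text{ in the core}:\ |z-p|>Ta\}.
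\]

\begin{lemma}[Cost of a pair]\label{lem:cost}
One has
\begin{equation}\label{eq:cost}
\int_{E(t,T)}g\,\omega\,dA\lesssim d\,\bigl(\Lambda(1/t)+\ln T\bigr),\qquad\int_{\{sg\ge t\}}g\,\omega\,dA\lesssim\frac dt .
\end{equation}
\end{lemma}
\begin{proof}
Since $sg\le\min\{\delta g,\,a/|z-p|\}$, we have $\{sg\ge t\}\subset E(t,2/t)$. So the second bound follows from the first and Lemma~\ref{lem:growth}. For the first we use item~3 of that lemma, transported to $D$ by \eqref{eq:koebe}: for a constant $0<c\le1$,
\begin{equation}\label{eq:greenD}
\int_{\{G(\cdot,w)\ge ct\}}\frac{G(z,w)}{\delta(z)}\,\omega(z)\,dA\lesssim\delta_P(\varphi(w))\,\Lambda(1/t).
\end{equation}

\emph{Short pairs.} The part of $E(t,T)$ in the core contributes $O(a\,\omega(p)\ln T)=O(d\ln T)$. Outside the core, $g\lesssim a/|z-p|^2$ and $\delta(z)\le3|z-p|$. So (F1) gives $\delta g\lesssim(a/\delta(p))\,G(\cdot,p)$, and in particular $G(\cdot,p)\gtrsim t$ on this part of $E(t,T)$. By \eqref{eq:greenD} it contributes at most $C(a/\delta(p))\,\delta_P(\varphi(p))\Lambda(1/t)\asymp d\,\Lambda(1/t)$.

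\emph{Long pairs.} Here $\delta(p),\delta(\zeta)\le9a$. For $q\in\{p,\zeta\}$ and each scale $\sigma=2^n\delta(q)\le9a$, $n\ge0$, choose $w_{q,\sigma}\in D$ with $|w_{q,\sigma}-q|\le\sigma$ and $\delta(w_{q,\sigma})\asymp\sigma$. Such a point is found by moving from $q$ away from the nearest circle; for $n=0$ we take $q$ itself. Every curve from $p$ to $\zeta$ crosses all the annuli $\sigma/18<|z-q|<\sigma/9$, which are disjoint for fixed $q$. Applying Lemma~\ref{lem:crossing} to the crossing subarcs gives
\begin{equation}\label{eq:chain}
\sum_{q,\sigma}\delta_P(\varphi(w_{q,\sigma}))\lesssim d .
\end{equation}
Given $z$, let $q$ be the nearer of $p$ and $\zeta$, and $\varrho=|z-q|$. Then $g(z)\le2\min\{\varrho,a\}/\varrho^2$. The points with $\varrho<\delta(q)/2$ thus contribute $O(\omega(q)\delta(q))$, which is $O(d)$ by \eqref{eq:chain}. If $\varrho\ge\delta(q)/2$, take the largest scale $\sigma\le\min\{2\varrho,9a\}$. Then $\sigma\ge\min\{\varrho,a\}$, $\delta(z)\le3\varrho$ and $|z-w_{q,\sigma}|\le3\varrho$, so by (F1)
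\[
G(z,w_{q,\sigma})\gtrsim\delta(z)\,\sigma/\varrho^2\gtrsim\delta(z)g(z).
\]
It remains to sum \eqref{eq:greenD} over the points $w_{q,\sigma}$ and to use \eqref{eq:chain}.
\end{proof}

\section{Length guarantee for coordinated GRL motion}\label{sec:main}

Let $\Theta^\ast$ be the set of phases at distance at least $\mu:=\pi/(2h+2)$ from $\Theta_\partial$. It has measure at least $\pi$, all but finitely many of its elements are admissible, and it is known once $\Psi$ has been evaluated at one point of each circle.

\begin{theorem}[Length guarantee]\label{thm:main}
For every circular domain $D$ there are constants $C,C'$ with the following property. For every workspace $P=\varphi(D)$, every $N\ge1$ and every configuration,
\[
\frac1{|\Theta^\ast|}\int_{\Theta^\ast}L(\theta)\,d\theta\le C\,\Lambda(N)\,L^\ast\le C'NL^\ast .
\]
In particular $Q_N(P)\le C\Lambda(N)\le C'N$.
\end{theorem}

\emph{Strategy of the proof.} The potential does not depend on any pairing, so we may decompose it along the optimal one. A point of the locus has a phase far from that of the nearest wall. This forces the sum of the majorants $g_i$ to be large compared with $1/\delta$ (Step~1), and also compared with $\omega/L^\ast$, up to a power of $N$ (Step~2). Pairs with a small share of this sum can be dropped. Each remaining pair is then charged only on a set of the type treated in Lemma~\ref{lem:cost} (Step~3).

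\begin{proof}
Label the goals so that $L^\ast=\sum_id_i$ with $d_i=d(p_i,\zeta_i)$. We use the index $i$ for the objects of Section~\ref{sec:pair} attached to the pair $(p_i,\zeta_i)$. Then $\Psi=\sum_i\Psi_i$ and $|\Omega'|\lesssim\hat g:=\sum_ig_i$. Let $U=\bigcup_{\theta\in\Theta^\ast}\GRL(\theta)$, and fix $z\in U$.

\emph{Step 1 (first lower bound).} Since $\|\Psi(z)-\Psi(z^\ast)\|\ge\mu$, the third bound in \eqref{eq:pair} gives a constant $0<c_0\le1$ with
\begin{equation}\label{eq:step1}
c_0\le\sum_is_i(z)g_i(z)\le\delta(z)\,\hat g(z).
\end{equation}

\emph{Step 2 (second lower bound).} By \eqref{eq:step1}, $s_l(z)g_l(z)\ge c_0/N$ for some $l$. On the disk of radius $s_l(z)/2$ about $z$ one has $s_l\ge s_l(z)/2$, $g_l\ge\frac49g_l(z)$ and $\omega\asymp\omega(z)$. This disk therefore lies in $\{s_lg_l\ge c_0/(5N)\}$, and the second bound in \eqref{eq:cost} gives $s_l(z)^2g_l(z)\,\omega(z)\lesssim Nd_l\le NL^\ast$. Hence
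\begin{equation}\label{eq:step2}
\frac{\hat g(z)}{\omega(z)}\ge\frac{(s_l(z)g_l(z))^2}{s_l(z)^2g_l(z)\,\omega(z)}\gtrsim\frac1{N^3L^\ast}.
\end{equation}

\emph{Step 3 (charging).} Call $i$ \emph{active} at $z$ if $g_i(z)\ge\hat g(z)/(2N)$. The other indices account for at most half of $\hat g(z)$. For an active $i$, \eqref{eq:step1} and \eqref{eq:step2} give
\[
\delta(z)g_i(z)\ge t:=\frac{c_0}{2N},\qquad\frac{g_i(z)}{\omega(z)}\gtrsim\frac1{N^4L^\ast}.
\]
Suppose also that $z$ lies in the core of pair $i$ and $|z-p_i|\ge2a_i$. Then $g_i(z)\le2a_i/|z-p_i|^2$ and $\omega(z)\asymp d_i/a_i$, so $(|z-p_i|/a_i)^2\lesssim N^4L^\ast/d_i$. In every case, therefore, $z\in E_i(t,T_i)$, where $T_i:=C_1N^2L^\ast/d_i$ and $C_1\ge2$ is a suitable constant. By Lemmas~\ref{lem:coarea} and~\ref{lem:cost},
\[
\int_{\Theta^\ast}L(\theta)\,d\theta\lesssim\int_U\hat g\,\omega\,dA\le2\sum_i\int_{E_i(t,T_i)}g_i\,\omega\,dA\lesssim\sum_id_i\bigl(\Lambda(2N/c_0)+\ln T_i\bigr).
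\]
By concavity of the logarithm,
\begin{equation}\label{eq:entropy}
\sum_id_i\ln(L^\ast/d_i)\le L^\ast\ln N .
\end{equation}
The theorem now follows from item~2 of Lemma~\ref{lem:growth}.
\end{proof}

For $N=1$ and $h=0$, the middle phase of $\Theta^\ast$ gives the hyperbolic geodesic, and Theorem~\ref{thm:main} is an averaged form of the Gehring--Hayman theorem.

\begin{remark}[Finitely many reflections]
The upper bound also covers the potentials computed in \cite{FPL} by reflections up to a depth $m\ge1$. They factor as in Lemma~\ref{lem:pair}, with $e^H$ formed from the images of depth at least two. These stay away from $\overline D$ and depend in a Lipschitz way on $p$ and $\zeta$, in the spherical metric, so $|H'|\le C(D,m)\,a$. The stream function of a pair then varies by $O(a)$ on each circle, which is enough for \eqref{eq:pair}. Suppose that a phase has distance $\mu'>0$ from the boundary phases of the truncated potential. The proof above bounds the mean length over the phases within $\mu'/2$ of it by $C(D,m,\mu')\Lambda(N)L^\ast$.
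\end{remark}

\section{Convoys and lower bounds}\label{sec:lower}

A \emph{convoy} is the limit of configurations in which all starts tend to a point $p$ and all goals to a point $\zeta\ne p$. Its function is $R_1^N$, where $R_1$ belongs to the pair $(p,\zeta)$. For any phase, its locus consists of $N$ level sets of $\Psi_1=-\arg R_1\in(-\pi,\pi]$, with levels spaced by $2\pi/N$. For $1\le k<N/2$, the $k$-th positive level and the $k$-th negative level, counted from zero, have modulus at most $2\pi k/N$.

\begin{lemma}\label{lem:lsc}
Let holomorphic functions $R_n$ and continuous weights $\omega_n>0$ converge locally uniformly on a domain $V$ to a nonconstant $R_\infty$ and to $\omega_\infty$. Let $\theta_n\to\theta$. Then the lower limit of the $\omega_n$-lengths of $\{e^{j\theta_n}R_n<0\}$ is at least the $\omega_\infty$-length of $\{e^{j\theta}R_\infty<0\}\cap V$.
\end{lemma}
\begin{proof}
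The last length is approximated from below by finite unions of disjoint compact arcs, each with a neighbourhood on which $R_\infty$ is injective. There the inverses of $e^{j\theta_n}R_n$ converge, together with their derivatives. For large $n$ they map the corresponding intervals of the negative axis onto disjoint arcs of the $n$-th locus.
\end{proof}

The circle of phases is compact. So a lower bound that holds for every phase of a convoy, or of a rescaled limit of convoys, passes to $Q_N(P)$.

\begin{proposition}\label{prop:log}
Every workspace satisfies $Q_N(P)\ge\ln N-2$.
\end{proposition}
\begin{proof}
Take $p=z_0-\varepsilon$ and $\zeta=z_0+\varepsilon$, with $z_0\in D$ fixed, and let $\varepsilon\to0$ in the coordinate $\xi=(z-z_0)/\varepsilon$. By Lemma~\ref{lem:pair}, $R_1\to(\xi-1)/(\xi+1)$, and the weight becomes constant. The optimal length becomes $2N$. For $0<|v|<\pi$, the level set $\Psi_1=v$ is a circular arc of length $2(\pi-|v|)/\sin|v|\ge2\pi/|v|-2$. For every phase the total length is thus at least $2\sum_{1\le k<N/2}(N/k-2)\ge2N(\ln(N/2)-1)$.
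\end{proof}

\begin{theorem}[Simply connected workspaces]\label{thm:simply}
There are absolute constants $c,C>0$ such that every workspace with $h=0$ satisfies
\[
c\,\Lambda(N)\le Q_N(P)\le C\,\Lambda(N)\qquad\text{for all }N\ge1 .
\]
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{thm:main}. For the lower bound we may assume $N\ge40$, since $Q_N\ge1$ and $\Lambda(N)\lesssim N$. Fix $y\in P$, put $\delta_0=\delta_P(y)$, and normalize $\varphi(0)=y$. Consider the convoy from $-1/4$ to $1/4$ and the convoy from $-j/4$ to $j/4$. Both have optimal length $O(N\delta_0)$. For the first,
\[
R_1=\frac{b-J}{b+J},\qquad|\sin\Psi_1|=\frac{2b\,|\Im J|}{|b^2-J^2|},\qquad\text{where } J=z+\frac1z,\quad b=\frac{17}4 .
\]
Let $z=e^{-t+j\alpha}$ with $0<t\le1/2$. Then $|J|\le5/2$ and $|\Im J|\ge2t|\sin\alpha|$, so $|\Psi_1(z)|\ge t/3$ whenever $|\sin\alpha|\ge1/\sqrt2$. For the remaining $\alpha$ the same bound holds for the second convoy.

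Let $0<|v|<\pi$. The level set $\Psi_1=v$ is a single arc from $p$ to $\zeta$. The set where $\Psi_1$ has the sign of $v$ and $|v|<|\Psi_1|<\pi$ is open and relatively compact in the disk. Its boundary lies in the union of that arc and the segment $[p,\zeta]$, and $|\varphi-y|\lesssim\delta_0$ on the segment. By the maximum principle for $\varphi-y$, the image of the arc has length at least $|\varphi(z)-y|-C\delta_0$, for every $z$ in this set.

Now fix any phase for each of the two convoys. For $1\le k\le N/40$ let $t=20k/N$, and choose $z$ with $|z|=e^{-t}$ and $|\varphi(z)-y|=A_y(t)$. For one of the convoys $|\Psi_1(z)|\ge t/3>2\pi k/N$. Its $k$-th level of the same sign as $\Psi_1(z)$ gives an arc of length at least $A_y(20k/N)-C\delta_0$. Different $k$ give different arcs, so the two total lengths add up to at least
\[
\sum_{1\le k\le N/40}A_y(20k/N)-CN\delta_0\ge\frac N{20}\int_{20/N}^{1/2}A_y(t)\,dt-CN\delta_0 .
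\]
Together with $Q_N\ge1$, this gives $Q_N(P)\gtrsim1+\delta_0^{-1}\int_{20/N}^{1/2}A_y$. By item~1 of Lemma~\ref{lem:growth}, $\int_{1/N}^{1/40}A_y\lesssim\int_{20/N}^{1/2}A_y$ and $\int_{1/40}^1A_y\lesssim\delta_0$. Taking the supremum over $y$ completes the proof.
\end{proof}

In a simply connected workspace, convoys are therefore the worst case up to an absolute factor. The proof also explains the definition \eqref{eq:Lambda}: in one of the two convoys, the $k$-th outermost robot on one side is pushed out to a distance of order $A_y(k/N)$.

\section{Corners and smooth obstacles}\label{sec:corners}

We now return to workspaces with obstacles and compute the price for the boundaries met in practice. In this section the constants may depend on $P$.

\begin{theorem}[Corner law]\label{thm:corners}
Let $P$ be a workspace whose boundary consists of finitely many regular $C^2$ arcs that meet at interior angles in $(0,2\pi)$. Let $\beta$ be the maximum of $\pi$ and these angles. Then:
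\begin{enumerate}[leftmargin=*,itemsep=2pt,topsep=3pt]
\item \emph{(Reentrant corner.)} If $\beta>\pi$, then $c\,N^{\beta/\pi-1}\le Q_N(P)\le C(P)\,N^{\beta/\pi-1}$, with $c>0$ absolute.
\item \emph{(No reentrant corner.)} If $\beta=\pi$, then $\ln N-2\le Q_N(P)\le C(P)(1+\ln N)$.
\item \emph{(Smooth boundary.)} If the boundary curves are of class $C^2$ and $N\ge3$, then
\[
\ln N-2\le Q_N(P)\le\ln N+\ln\ln N+C(P).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Let $b_l\in\partial D$ be the preimages of the corners, $\beta_l$ their angles, $\nu_l=\beta_l/\pi-1\in(-1,1)$ and $\nu=\beta/\pi-1$. By \cite[Theorems~3.5 and~3.9]{Pommerenke}, applied locally, $\omega(z)/\prod_l|z-b_l|^{\nu_l}$ extends to a positive continuous function on $\overline D$. For $C^2$ curves, $\omega$ is moreover H\"older continuous with exponent $1/2$ \cite[Theorem~3.6]{Pommerenke}. The lower bounds in items~2 and~3 are Proposition~\ref{prop:log}.

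\emph{Step 1 (upper bounds in items 1 and 2).} Let $G(z,w)\ge t$ with $t\le1$. By (F1) and $\delta(z)\le\delta(w)+|z-w|$, we have $|z-w|\le\varrho:=\min\{C\delta(w)/t,\,2\}$, with $C\ge1$. Join $w$ to $z$ in $D$ by boundedly many segments and circular arcs of total length $O(\varrho)$. Since all $\nu_l>-1$, integration of $\omega$ gives
\[
|\varphi(z)-\varphi(w)|\lesssim\varrho\prod_l(|w-b_l|+\varrho)^{\nu_l}\lesssim\varrho\,\omega(w)\,(\varrho/\delta(w))^{\nu}.
\]
In the last step only the $b_l$ nearest to $w$ matters, and $|w-b_l|\ge\delta(w)$. Thus $A_y(t)\lesssim\delta_P(y)\,t^{-1-\nu}$. Hence $\Lambda(N)\lesssim N^\nu$ if $\nu>0$, and $\Lambda(N)\lesssim1+\ln N$ if $\nu=0$. Apply Theorem~\ref{thm:main}.

\emph{Step 2 (lower bound in item 1).} Let $b$ be the preimage of a corner of angle $\beta$. Write $z=b+\varepsilon\tau\xi$, where $j\tau$ is the inward unit normal at $b$, and place a convoy from $\xi=-1+j$ to $\xi=1+j$. As $\varepsilon\to0$, the domain tends to the upper half-plane and $\varepsilon^{-\nu}\omega$ tends to a positive multiple of $|\xi|^\nu$, uniformly on bounded sets. By Lemma~\ref{lem:pair},
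\[
R_1\longrightarrow\frac{(\xi-1-j)(\xi-1+j)}{(\xi+1-j)(\xi+1+j)} .
\]
At $\xi=ju$, $u>1$, the limit has argument $\psi(u)=2\arctan\frac1{u-1}+2\arctan\frac1{u+1}\sim4/u$. So for $N$ above an absolute constant, $N\psi(u)$ varies by more than $10$ on $N/4\le u\le N$.

Take $\varepsilon$ small and a configuration close to this convoy. Then every locus meets that segment of the imaginary axis. For an admissible phase, the branch through the meeting point starts in $|\xi|<2$, and so it crosses $N/8\le|\xi|\le N/4$. With the weight $|\xi|^\nu$ its length is at least $(N/8)^{1+\nu}$, while the optimal length is at most $3N$. Hence $Q_N(P)\ge N^\nu/192$. For the remaining $N$ use $Q_N\ge1$.

\emph{Step 3 (a sharp bound for one pair).} Let the boundary be $C^2$, so that $\omega\asymp1$ and $d\asymp a$. We claim that if $\varrho\ge2a$ and $U\subset D$ has area $|U|\lesssim\varrho^2$, then the potential of one pair satisfies
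\begin{equation}\label{eq:sharp}
\int_U|\Omega'|\,\omega\,dA\le2\pi d\ln(\varrho/a)+Cd .
\end{equation}
We may assume that $a$ is small, since otherwise the integral is $O(1)=O(d)$. Let $C_k$ be the circle nearest to $p$, and $V\subset D$ a fixed thin collar of it. The images in the other circles stay away from $\overline D$, so
\[
|\Omega'|\le g+|M_k'/M_k|\,\mathbf 1_V+Ca .
\]
In the integral of the second term substitute $z\mapsto\rho_k(z)$. The left side of \eqref{eq:sharp} is then at most $\int_Eg\,\tilde\omega\,dA+Ca$, where $E=U\cup\rho_k(U\cap V)$. Here $\tilde\omega=\omega$ on $D$, and $\tilde\omega(z)=\omega(\rho_k(z))\,r_k^2/|z-c_k|^2$ on $\rho_k(V)$.

The set $E$ is bounded, $|E|\lesssim\varrho^2$, and $\tilde\omega\le\omega(p)+C|z-p|^{1/2}$ on $E$. Splitting $E$ at $|z-p|=\varrho$ gives the first of the bounds
\[
\int_Eg\,dA\le2\pi a\ln(\varrho/a)+Ca,\qquad\int_Eg\,dA\lesssim a\ln(4/a),\qquad\int_Eg\,|z-p|^{1/2}dA\lesssim a,
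\]
and the other two hold because $E$ is bounded. Finally, a curve from $p$ to $\zeta$ has length at least $a$ within $|z-p|\le a$, so $\omega(p)\le d/a+Ca^{1/2}$. These estimates give \eqref{eq:sharp}.

\emph{Step 4 (upper bound in item 3).} Use the optimal pairing and the normalization of Lemma~\ref{lem:pair}. Let $\varepsilon=1/\ln N$ and $U=\{\|\Psi\|>\varepsilon\}$, which is the union of the loci over a set of phases of measure $2\pi-2\varepsilon$. By \eqref{eq:pair},
\[
\varepsilon|U|\le\int_U\|\Psi\|\,dA\lesssim\sum_ia_i\int_U\frac{dA}{|z-p_i|}\lesssim|U|^{1/2}\sum_ia_i .
\]
So \eqref{eq:sharp} applies to every pair with $\varrho=(2/\varepsilon)\sum_ia_i\asymp L^\ast/\varepsilon$. By Lemma~\ref{lem:coarea} and \eqref{eq:entropy}, the mean of $L(\theta)$ over these phases is at most $(1-\varepsilon/\pi)^{-1}(\ln N+\ln(1/\varepsilon)+C)\,L^\ast$. This proves item~3.
\end{proof}

\begin{corollary}[Gehring--Hayman theorem for $N$ robots]\label{cor:GH}
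Up to absolute factors, the supremum of $Q_N(P)$ over simply connected workspaces is $N$, already for polygons. Again up to absolute factors, $Q_N(P)$ is $1+\ln N$ for every convex workspace.
\end{corollary}
\begin{proof}
Combine Theorem~\ref{thm:simply} with item~2 of Lemma~\ref{lem:growth}, and let $\beta\to2\pi$ in the lower bound of item~1 of Theorem~\ref{thm:corners}.
\end{proof}

\begin{example}[Shelves and pillars]
A rectangular room with rectangular shelves has $\beta=3\pi/2$, so its price has order $\sqrt N$. A disk with circular pillars, like the Forest scene of \cite{FPL}, has price $(1+o(1))\ln N$ for every fixed arrangement of the pillars. If the shelves are inflated by a small disk, their corners become circular arcs and $\beta=\pi$. Rounding the obstacles thus lowers the order of the price from $\sqrt N$ to $\ln N$, with a constant that depends on the rounded workspace.
\end{example}

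\section{Narrow gaps}\label{sec:gaps}

The constant of Theorem~\ref{thm:main} depends on $D$, and this is unavoidable. A narrow gap can carry the shortest path and almost no flux.

\begin{theorem}[No uniform bound with obstacles]\label{thm:gaps}
Let $N\ge1$ and $K>0$.
\begin{enumerate}[leftmargin=*,itemsep=2pt,topsep=3pt]
\item There are a polygonal workspace with two obstacles and a configuration with $L^\ast\le5N$ such that every branch of every admissible phase is longer than $K$.
\item If $N\ge2$, there are a polygonal workspace with one obstacle and a configuration with $L^\ast\le5N$ such that every admissible phase has a branch longer than $K$.
\end{enumerate}
\end{theorem}
\begin{proof}
We work in the workspace, with $\Phi$ and $\Psi$ transported by $\varphi$. Let $b=K+2$. From the rectangle $(-b,b)\times(0,5)$ remove the walls $[-b,b-1]\times[3,4]$ and $[1-b,b]\times[1,2]$; for item~2 remove only the first. Call the result $P_0$. The workspace $P$ is obtained by opening the gap $|\Re x|<\varepsilon$ in each wall, which turns one part of that wall into an obstacle. Fix the starts within $1/8$ of $9j/2$ and the goals within $1/8$ of $j/2$. Then $L^\ast\le5N$, and a branch that reaches $|\Re x|\ge b-1$ is longer than $K$.

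\emph{Step 1 (the gaps carry little flux).} Write $\Phi=S+u$, where $S$ is a fixed function with the logarithmic singularities of $\Phi$, otherwise smooth, and supported near the starts and goals. Then $u$ solves a homogeneous Neumann problem $-\Delta u=F$, where $F$ is fixed, smooth, of mean zero and supported in $P_0$. By the Poincar\'e inequality in $P_0$,
\[
\|\nabla u\|_{L^2(P)}^2=\int_PFu\,dA\le C\|\nabla u\|_{L^2(P)},
\]
with $C$ independent of $\varepsilon$. By Cauchy--Schwarz, the integral of $|\nabla\Psi|=|\nabla u|$ over a gap is $O(\sqrt\varepsilon)$. Fix $\varepsilon$ so small that it is less than $1$. Then, for a set of heights of positive measure in each gap, $\Psi$ has total variation less than $1$ on the horizontal section of the gap at that height.

\emph{Step 2 (two obstacles).} Choose one such section in each gap, at heights $y_1\in(3,4)$ and $y_2\in(1,2)$. The phases whose locus meets one of them form a set of measure less than $2$. So some branch $B_0$ of an admissible phase avoids both. The rectangle $Z=[1-b,b-1]\times[y_2,y_1]$ separates the starts from the goals in $P$. Outside $Z$, the starts communicate with it only through the upper section and its right side, and the goals only through the lower section and its left side. Hence $B_0$ crosses $Z$ from right to left.

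Suppose that a branch $B$, of any admissible phase, stays in $|\Re x|<b-1$. Then it crosses $Z$ from top to bottom. So it meets $B_0$, and $B\ne B_0$. This is impossible: branches of different phases lie in different level sets, and branches of one admissible phase are disjoint.

\emph{Step 3 (one obstacle).} Fix an admissible phase. By Sard's theorem we can choose a section from Step~1 that is transversal to the locus. By the Cauchy--Riemann relations, the direction of each crossing is given by the sign of the derivative of $\Psi$ along the section. The variation of $\Psi$ is less than $2\pi$, so the signed number of crossings is $-1$, $0$ or $1$. If all branches stayed in $|\Re x|<b-1$, each would have exactly one net downward crossing, and the total would be $N\ge2$.
\end{proof}

For $N=1$ in item~1, the start and the goal can be placed on the imaginary axis. The robot then sees its goal at distance $4$, and still every branch is longer than $K$.

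\section{Conclusions}\label{sec:conclusions}

We have bounded the total length of coordinated harmonic paths in terms of the optimum, in every workspace bounded by finitely many Jordan curves. The loss is at most linear in the number of robots, with a constant fixed by the conformal type. Its exact order is given by the Green function in simply connected workspaces, and by the largest interior angle in piecewise $C^2$ workspaces without cusps. A logarithmic loss is present in every workspace, reentrant corners raise it to a power of $N$, and narrow gaps can make it arbitrarily large for fixed $N$. No choice of the phase avoids these losses.

The results concern point robots, total length and worst-case configurations, and the lower bounds are for the exact potential. Three questions remain open: the exact order of the price for rough workspaces with obstacles, the need for the term $\ln\ln N$ in Theorem~\ref{thm:corners}, and the existence of an absolute bound for one robot and one obstacle.

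\end{document}
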